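# Hamiltonian Dynamics Reversal: The Query Cost of Undoing an Unknown Local Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown short evolution $U$ of $n$ lattice qubits, driven by $K$ local Hamiltonians in succession, can be learned from polynomially many queries, and the learned circuit also implements $U^\dagger$. We ask how many forward queries are needed when only $U^\dagger$ is wanted, and find the answer up to a constant in the exponent. For steps of small fixed duration $t$, diamond error $\epsilon$ and any fixed $K\ge2$, it is $(n/\epsilon)^{\Theta(1/\log(1/t))}$ in dimension $D\ge2$ and $(n/\epsilon)^{\Theta(1/\log\log(n/\epsilon))}$ on a chain. The lower bounds already hold for two nearest-neighbour steps. For $K$ steps of unit duration and $D\ge 2$, the cost is $(n/\epsilon)^{\Theta(K^{D-1})}$. Each law holds until it reaches $2^{\Theta(n)}$, the cost of inverting an arbitrary unitary. The main tool is that a random Loschmidt echo of the Ising model can imitate any weak Hamiltonian on logarithmically many qubits.

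---

Echo experiments, out-of-time-order correlators and amplitude amplification all require running an evolution backwards. If the evolution has not been characterized, its inverse must be assembled from forward calls. For an arbitrary unitary of dimension $d$ this takes $\Theta(d^2)$ calls, even when a constant error is allowed [2–4]. Far fewer suffice for generators with special algebraic structure [5, 6].

Locality is a different kind of structure. Wu, Zhang, Wang and Yuan [1] learn products of a constant number of short local evolutions with $\mathrm{poly}(n/\epsilon)$ queries. Following Ref. [7], their algorithm outputs a circuit for $U\otimes U^\dagger$, so it reverses the dynamics as a by-product. Reversal, however, needs no classical description. A layer of unknown single-qubit gates can be reversed exactly with four calls for every $n$ [8], although learning it takes $\Omega(1/\epsilon)$ calls. This suggests a question: *"Is a polynomial number of queries the price of reversing a short local evolution, or only the price of learning it?"*

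We show that it is the price of reversal itself, as soon as there are two steps and two spatial dimensions. We also determine how the exponent depends on time. At short times it tends to zero, so reversal is cheaper than learning. At long times it grows without bound, and the two tasks have polynomially related costs.

**Hamiltonian dynamics reversal** — Place $n=\ell^D$ qubits on $\{1,\dots,\ell\}^D$, with the graph distance. A Hamiltonian of range $r$ is a sum $\sum_Pc_PP$ over Pauli strings of diameter at most $r$, with real coefficients $|c_P|\le1$. The case $r=1$ describes nearest-neighbour interactions. As in Ref. [1], we consider the class $\mathcal C_K(t)$ of unitaries

$$U=\prod_{k=1}^Ke^{-iH^{(k)}t_k},\qquad |t_k|\le t .$$

A $q$-query protocol interleaves $q$ applications of $U$ with arbitrary known channels on the system and ancillas. Each query runs all $K$ steps. We write $\mathcal R[U]$ for the resulting channel and $\mathcal U^\dagger=U^\dagger(\cdot)U$.

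**Problem 1** (Hamiltonian Dynamics Reversal). *Find the least number $Q$ of queries for which some protocol satisfies $\|\mathcal R[U]-\mathcal U^\dagger\|_\diamond\le\epsilon$ for all $U\in\mathcal C_K(t)$.*

Throughout, $0<\epsilon\le1/4$ and $L=\log(n/\epsilon)$. Only queries are counted.

**Quantum Reversal Algorithm** — Let $O_i\in\{X_i,Y_i,Z_i\}$. Let $\mathsf S_i$ swap qubit $i$ with a partner qubit, and put $\mathsf S=\prod_i\mathsf S_i$. The identity $W\otimes W^\dagger=\mathsf S\prod_iW^\dagger\mathsf S_iW$ [1, 7, 9], together with the Pauli expansion of $\mathsf S_i$, gives

$$\|W(\cdot)W^\dagger-\mathrm{id}\|_\diamond\le3n\max_{i,O}\|W^\dagger O_iW-O_i\|. \tag{1}$$

It therefore suffices to extend one call of $U$ to a circuit $W$ that nearly fixes every $O_i$. We first learn $U$ coarsely. We then remove the residual error by concatenated decoupling [10, 11], using a larger group of Pauli pulses in each round. The parameters are fixed in Appendix D.

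> **Algorithm 1: Hamiltonian Dynamics Reversal**
>
> **Input:** queries to $U\in\mathcal C_K(t)$.
>
> 1. From random product inputs and Pauli measurements, find a coarse estimate $\hat U\in\mathcal C_K(t)$. Let $W$ be the circuit $U\hat U^\dagger$.
> 2. **For** $j=J,\dots,1$: take the pulses $\{R_u\}$ for round $j$, and replace $W$ by $\prod_uR_uWR_u$, with $R_0=I$ in the rightmost factor.
> 3. Write the resulting circuit as $W''\,U\hat U^\dagger$.
>
> **Output:** the circuit $\hat U^\dagger W''$.

**Theoretical Guarantee** — At short times, no protocol improves on Algorithm 1 by more than a constant in the exponent and a power of $L$.

**Theorem 1.** *Fix $D\ge1$, $r\ge1$ and $K\ge2$. There are constants $t^*,c,C>0$ with the following property. Let $0<t\le t^*$ and*

$$M=\begin{cases}\min\{n,\ L/\log(1/t)\},&D\ge2,\\ \min\{n,\ L/\log(L/t)\},&D=1.\end{cases}$$

*If $M\ge C$, then $e^{cM}\le Q\le L^Ce^{CM}$.*

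The quantity $L/\log(1/t)$ is, up to constants, the short-time cluster size in Lemma 1 of Ref. [1]. Since $\mathcal C_K(t)$ grows with $t$, the lower bound at $t^*$ also holds at all later times.

The hard instances are echoes $e^{iHt}e^{-i(H+V)t}$ with a weak field $V$. An echo is close to the identity whatever $H$ is, so queries reveal almost nothing about $H$. Nevertheless, $H$ determines the direction in which the echo leaves the identity. A protocol effectively sees only the average direction, and we can prescribe that average freely.

**Lemma 1** (Informal). *Let $D\ge2$, and let $A$ be any Hamiltonian with bounded Pauli $\ell_1$ norm on a cube of $m$ qubits. There is a random nearest-neighbour echo on $N$ such cubes that $q$ queries distinguish from $(e^{iA/N})^{\otimes N}$ with advantage at most $q^2t^{-O(m)}/N$.*

We take $A$ proportional to the projector onto a hidden basis state. Forward queries accumulate phase on that state with only one sign. Producing the opposite sign takes as many queries as searching for the state.

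A second, exact construction handles long evolutions.

**Theorem 2.** *Fix $D\ge2$, a sufficiently large constant range $r$, and $t=1$. There are constants $c,C>0$ such that, if $C\le K\le L$ and $M=\min\{n,K^{D-1}L\}\ge C$, then $e^{cM}\le Q\le e^{CM}$.*

Here the upper bound is attained by learning $U$. At constant error, any unbounded growth of $K$ with $n$ makes reversal superpolynomial. Theorem 1 is proved in Appendices C and D, and Theorem 2 in Appendix E.

**Applications** — We record three consequences of Theorem 1.

*Exact inversion:* A two-step evolution has only $O(n)$ parameters. Yet letting $\epsilon\to0$ gives $M=n$, and Ref. [2] supplies an exact upper bound.

**Corollary 1.** *In every dimension and for every $t>0$, exact reversal of two-step nearest-neighbour dynamics takes $2^{\Theta(n)}$ queries.*

*Refocusing a periodic drive:* Regard $U$ as one period of an unwanted drive, with controls available between periods. A protocol has order $k$ if it does not depend on $t$ and its error on $\mathcal C_K(t)$ is $O(t^k)$ as $t\to0$.

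**Corollary 2.** *For fixed $K\ge2$, large $k$ and $n\ge k$, order $k$ takes $e^{\Theta(k)}$ periods. Pauli pulses attain this scaling.*

The lower bound follows because $M\to k$ when $\epsilon\propto t^k$ and $t\to0$. The upper bound is in Appendix D.

*Complex conjugation:* The unitaries imitated in Appendix C are diagonal, so their conjugates equal their inverses.

**Corollary 3.** *The lower bound of Theorem 1 also holds for implementing the complex conjugate $\bar U$.*

**Discussion and Outlook** — Locality and short duration do not make an evolution cheap to undo. The cost is set by the tails of evolved operators, whose support size has a different scaling on a chain and in higher dimensions.

The results have several limits. We do not determine the constants in the exponents, or the growth of the exponent with $t$ at fixed $K$. Step 1 of Algorithm 1 selects $\hat U$ by exhaustive search, so we claim no bound on classical running time. The lower bounds do not cover a single time-independent step, or protocols that can intervene between steps.

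# Supplementary Information

## Appendix A: Comparison to related works

### 1. Unitary inversion

Ref. [2] inverts any $n$-qubit unitary exactly with $O(4^n)$ queries. This gives our upper bounds whenever $M=n$.

The closest lower bounds are those of Refs. [3, 4]. Ref. [3] differentiates an exact protocol, and Ref. [4] treats approximate protocols for the full unitary group. Their hard families contain unitaries that no short lattice evolution approximates. Our echo argument also uses tangent directions, but it tolerates constant error. We know of no earlier lower bound that grows with $n$ for reversing constant-time lattice dynamics.

Other protocols assume algebraic structure [5, 6], a globally small generator [12], or tunable evolution times [13]. Refs. [14, 15] study the advantage of inverse access in estimation and testing.

### 2. Operator growth and other tools

Bouch [16] discovered lattice trees with factorially many growth orders, and Lemma 3 is a version of his construction. Cao [17] observed that nested commutators of the Ising model have no sign problem. The tail estimate in Appendix E.2 is due to McDonough et al. [18], who build on the path resummation of Chen and Lucas (see Ref. [23]). We rederive it in the form we need. Replacing a generator by a random one with the same mean is the idea behind qDRIFT [19], used here for a lower bound.

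## Appendix B: Preliminary knowledge

Constants may depend on $D$ and $r$, and in Appendix D also on $K$. In a rooted forest, $n_v$ denotes the number of descendants of $v$, including $v$.

**Fact 1** (Hook formula [21]). *A rooted forest with $j$ vertices has $j!/\prod_vn_v$ orderings in which parents precede their children.*

**Lemma 2.** *Let $f$ be entire, with $|f|\le e^a$ on $|z|\le2$. If some Taylor coefficient of $f$ at $0$ has modulus at least $e^{-a}$, then $\max_{[0,1]}|f|\ge e^{-O(a)}$.*

*Proof.* In the disc $|z|<2$ slit along $[0,1]$, the harmonic measure of the slit is at least an absolute constant $\omega>0$ on $|z|=1$. Cauchy's estimate and the two-constants theorem [22] give

$$e^{-a}\le\max_{|z|=1}|f|\le\Big(\max_{[0,1]}|f|\Big)^\omega e^{a(1-\omega)}.\qquad\square$$

**Lemma 3.** *Let $D\ge2$. The cube $\{1,\dots,2^h\}^D$, with $m=2^{hD}$ sites, has a rooted nearest-neighbour spanning tree with the following property. For each $\rho=2^k$, $0\le k\le h$, it has a subtree containing the root, called the trunk, such that:*

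1. *every vertex is within $D\rho$ tree steps of the trunk;*
2. *the trunk has $O(m/\rho^{D-1})$ vertices and $O(m/\rho^D)$ leaves;*
3. *$\prod_{v\in\mathrm{trunk}}(n_v/\rho)\le e^{O(m/\rho^{D-1})}$, where descendants are counted within the trunk.*

*For $\rho=1$, the trunk is the whole tree.*

*Proof.* The root is $(2^h,\dots,2^h)$. To find the parent of any other vertex, add one to its first coordinate of smallest 2-adic valuation.

Define the level of a vertex as the largest $j$ such that at least $D-1$ of its coordinates are divisible by $2^j$. The level does not decrease on passing to a parent. At most $Dm2^{-j(D-1)}$ vertices have level at least $j$.

A step leaves a dyadic cube of side $2^{j+1}$ only if the incremented coordinate is divisible by $2^{j+1}$. This requires level at least $j+1$. Hence all descendants of a level-$j$ vertex lie in one such cube.

Let the trunk consist of the vertices of level at least $k$. A path outside the trunk is monotone and stays in a cube of side $\rho$, which gives (1). A trunk vertex with a coordinate different from $0$ and $1$ modulo $\rho$ has a child in the trunk. Together with the level count, this gives (2).

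A trunk vertex of level $j$ has $n_v\le D2^{D(j+1)}\rho^{1-D}$. Therefore

$$\sum_v\log(n_v/\rho)\le\sum_{j\ge k}Dm2^{-j(D-1)}\log\big(D2^{D(j-k+1)}\big)=O(m/\rho^{D-1}).\qquad\square$$

**Lemma 4** (Forward queries). *Let $F_y,F'_y$, for $y\in[d]$, be commuting positive semidefinite operators with $\sum_yF_y\le I$ and $\sum_yF'_y\le I$. Suppose that all of them annihilate a unit vector $a$. Suppose also that there are unit vectors $b_y$ with $F_yb_y=b_y$ and $F'_zb_y=0$ for all $z$. If a $q$-query protocol reverses every*

$$e^{is(F_y-F'_z)},\qquad y,z\in[d],\quad|s|\le12,$$

*with error at most $1/2$, then $q\ge\sqrt d/144$.*

*Proof.* Purify the protocol, and let $\Psi(x,V)$ be its final vector on input $x$ with oracle $V$. Apply the error guarantee to $|b_y\rangle\langle a|$. For $V=e^{is(F_y-F'_z)}$, this gives

$$\big|\langle\Psi(a,V)|\,(|a\rangle\langle b_y|\otimes I)\,|\Psi(b_y,V)\rangle-e^{-is}\big|\le1/2. \tag{2}$$

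Every unit vector $\psi$ satisfies $\sum_y\|F_y\psi\|^2\le1$, so $\mathbb E_y\|(e^{isF_y}-I)\psi\|\le|s|/\sqrt d$. Fix an input and an oracle, and multiply the oracle by $e^{\pm isF_y}$ for uniform $y$. By the hybrid argument [20], the final vector moves by at most $q|s|/\sqrt d$ on average. The same holds for $F'_z$.

Use this to remove both $F_y$ and $F'_z$ from the bra in Eq. (2), and to remove $F'_z$ from the ket. The function

$$\chi(s)=\mathbb E_y\langle\Psi(a,I)|\,(|a\rangle\langle b_y|\otimes I)\,|\Psi(b_y,e^{isF_y})\rangle$$

then satisfies $|e^{is}\chi(s)-1|\le1/2+36q/\sqrt d$ for $|s|\le12$.

On the whole real line, $|\chi|\le1$. Since $F_y\ge0$, the function $\chi$ is a finite combination of exponentials $e^{i\nu s}$ with $\nu\ge0$. The Fejér density $\kappa(s)=(1-\cos s)/(\pi s^2)$ has Fourier transform $\max\{0,1-|\nu|\}$, so $\int\kappa(s)e^{is}\chi(s)\,ds=0$. Its mass outside $[-12,12]$ is at most $1/(3\pi)$. Thus

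$$1\le\frac12+\frac{36q}{\sqrt d}+\frac2{3\pi},$$

and the claim follows from $2/(3\pi)<1/4$. $\square$

**Parallel blocks.** Pack the lattice with disjoint cubes of $O(m)$ qubits, called blocks, and leave the remaining qubits idle. Run $\lfloor1/(4\epsilon)\rfloor$ copies of an $\epsilon$-error protocol side by side. This gives a protocol with the same number of queries and error at most $1/4$ for tensor products of admissible dynamics on

$$N=\Omega\big(n/(\epsilon m)\big)=\Omega(e^L/m) \tag{3}$$

blocks. Both lower bounds start from this protocol.

## Appendix C: Lower bound for two steps

Let $t\le1/2$, and take blocks of $m=2^{hD}$ qubits. For a sufficiently large constant $C_*$, put $\Lambda=t^{-C_*m}$ if $D\ge2$ and $\Lambda=(m/t)^{C_*m}$ if $D=1$. On a block, define

$$H_0=\frac12\sum_{\langle u,v\rangle}X_uX_v+\frac12\sum_v(X_v-Z_v).$$

An *echo generator* is an operator

$$G=\int_0^\tau e^{iHs}Ve^{-iHs}ds,\qquad0\le\tau\le t.$$

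Here $H$ is a conjugate of $H_0$ by single-qubit Clifford gates, and $V$ is a single-qubit Pauli operator times a number in $[-1,1]$.

### 1. Echoes generate every direction

**Lemma 5.** *For every non-identity Pauli string $P$ on the block, $\pm P/\Lambda$ lies in the convex hull of the echo generators.*

*Proof.* In the basis $X^aZ^b$, with $a,b\in\mathbb F_2^m$,

$$[X^c,X^aZ^b]=\big(1-(-1)^{c\cdot b}\big)X^{a+c}Z^b,\qquad[-Z^c,X^aZ^b]=\big(1-(-1)^{c\cdot a}\big)X^aZ^{b+c}.$$

Hence the coefficients of $\mathrm{ad}_{H_0}^j(Z_o)$ count sequences of $j$ moves, with no cancellation. The moves are:

- $X_uX_v$ flips $a_u$ and $a_v$, and requires $b_u\ne b_v$;
- $X_v$ flips $a_v$, and requires $b_v=1$;
- $Z_v$ flips $b_v$, and requires $a_v=1$.

Choose $o\in\operatorname{supp}P$. For $D\ge2$, take the tree of Lemma 3 and move its root to $o$. This changes $n_v$ only along a path of at most $D2^h$ vertices, so $\prod_vn_v\le e^{O(m)}$ still holds. For $D=1$, use the path rooted at $o$, for which $\prod_vn_v\le m^m$. Write $p(v)$ for the parent of $v$. Starting from $Z_o$, consider sequences with two phases.

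*Growth.* For each $v\ne o$, apply $X_{p(v)}X_v$ and later $Z_v$. Every interleaving in which a parent's moves precede those of its children is allowed. At the end, $b_v=1$ everywhere.

*Erasure.* For each $v\notin\operatorname{supp}P$, apply $X_v$ if $a_v=0$, then $Z_v$, then $X_{p(v)}X_v$. Every interleaving in which the moves of descendants precede those of their ancestors is allowed. Indeed, the parent still has $b_{p(v)}=1$, and the value of $a_v$ when its turn comes does not depend on the order.

All these sequences end at the same Pauli string $P'$, up to phase, and $\operatorname{supp}P'=\operatorname{supp}P$. Let the phases have lengths $j_1$ and $j_2$, so $j=j_1+j_2\le5m$. The constraints in each phase form a forest, read backwards in the second phase. A move belonging to $v$ has at most $3n_v$ descendants in that forest. By Fact 1, there are at least $j_1!\,j_2!\prod_v(3n_v)^{-5}$ sequences.

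Let $f(z)$ be the coefficient of $P'$ in $\int_0^{tz}e^{iH_0s}Z_oe^{-iH_0s}ds$. Its Taylor coefficient of order $j+1$ has modulus at least

$$t^{j+1}\frac{j_1!\,j_2!}{(j+1)!}\prod_v(3n_v)^{-5}\ge t^{j+1}4^{-j}\prod_v(3n_v)^{-5}.$$

Also $|f|\le e^{(D+2)m}$ on $|z|\le2$. By Lemma 2, some echo generator $G$ has a $P'$ coefficient of modulus at least $1/\Lambda$.

Average $\pm RGR$ over all Pauli strings $R$, with the sign determined by $RP'R=\pm P'$. This isolates the $P'$ component, and each term in the average is an echo generator. Single-qubit Clifford gates then turn $P'$ into $P$ up to sign. Rescaling $V$ adjusts the magnitude and sign. $\square$

### 2. Imitating a nonlocal Hamiltonian

**Lemma 6** (Formal version of Lemma 1). *Let $A=\sum_{P\ne I}A_PP$ be Hermitian on a block, with $\sum_P|A_P|\le12$, and let $N\ge24\Lambda$. Put $U_A=(e^{iA/N})^{\otimes N}$. There is a random tensor product $U$ of two-step nearest-neighbour dynamics, with steps of duration $t$, such that every $q$-query protocol satisfies*

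$$\|\mathbb E\,\mathcal R[U]-\mathcal R[U_A]\|_\diamond=O(q^2\Lambda^2/N).$$

*The same estimate, with $q=1$, compares the averaged channels of $U^\dagger$ and $\bar U$ with those of $U_A^\dagger$ and $\bar U_A$.*

*Proof.* By Lemma 5, there is a random echo generator with mean $A/(12\Lambda)$. Put $\vartheta=12\Lambda/N\le1/2$. Independently on each block, apply

$$E=e^{iH\tau}e^{-i(H-\vartheta V)\tau}=I+i\vartheta G+O(\vartheta^2).$$

After rescaling its Hamiltonians by $\tau/t$, every block uses two steps of duration $t$, with coefficients at most one in modulus. For $E_0=e^{iA/N}$, we have

$$\|E-E_0\|=O(\vartheta),\qquad\|\mathbb EE-E_0\|=O(\vartheta^2).$$

The difference $\mathcal D$ of the corresponding channels therefore obeys $\|\mathcal D\|_\diamond=O(\vartheta)$ and $\|\mathbb E\mathcal D\|_\diamond=O(\vartheta^2)$.

Fix the unitaries on all other blocks, and replace $E$ by $E_0$ on one block. Telescoping twice writes the change as $q$ terms linear in $\mathcal D$, with $E_0$ in the other slots, plus $\binom q2$ terms with $\mathcal D$ in two slots and channels elsewhere. The averaged change thus has norm $O(q^2\vartheta^2)$. Summing over the $N$ blocks proves the estimate. The two bounds on $E$ are unchanged by adjoints and complex conjugation, which gives the last claim. $\square$

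### 3. Proof of the lower bound in Theorem 1

Let $m$ be the largest power of $2^D$ not exceeding $c_1M$. For a small enough constant $c_1$, a block fits in the lattice and $m2^m\Lambda^2\le e^{L/2}$. Equation (3) then gives $2^m\Lambda^2/N=O(e^{-L/2})$, which is small because $M$ is large.

Suppose that $q\le2^{m/2}$, since otherwise we are done. For $y\ne0^m$ and $|s|\le12$, apply Lemma 6 to

$$A=s\big(|y\rangle\langle y|-2^{-m}I\big)=s2^{-m}\sum_{b\ne0}(-1)^{b\cdot y}Z^b.$$

The parallel protocol has error at most $1/4$ on every sample $U$. Hence it reverses $U_A$ with error at most $1/4+O(e^{-L/2})\le1/2$.

Up to a global phase, $U_A=e^{isF_y}$, where $F_y$ is the average of $|y\rangle\langle y|$ over the blocks. Apply Lemma 4 with $F'_z=0$, $a=|0^m\rangle^{\otimes N}$ and $b_y=|y\rangle^{\otimes N}$. It gives

$$q\ge\sqrt{2^m-1}/144\ge e^{cM}.$$

Since $\bar U_A=U_A^\dagger$, the same argument proves Corollary 3. $\square$

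## Appendix D: Analysis of the reversal algorithm

### 1. Coarse learning

**Lemma 7.** *Let $a\ge1$ and $0<\eta\le1$. Suppose that for each $i$ there is a known set $\mathcal P_i$ of at most $e^a$ Pauli strings, each of weight at most $a$. Suppose that, for every $U\in\mathcal C_K(t)$, the part of $U^\dagger O_iU$ outside $\mathcal P_i$ has norm at most $\eta/4$. Then $e^{O(a)}\eta^{-2}L$ queries give, with probability at least $1-\epsilon/4$, some $\hat U\in\mathcal C_K(t)$ such that $W=U\hat U^\dagger$ satisfies $\max_{i,O}\|W^\dagger O_iW-O_i\|\le\eta$.*

*Proof.* The randomized measurements of Refs. [1, 7] provide, from each query, an unbiased estimate of the coefficient of every $P$ in every $U^\dagger O_iU$. Its modulus is at most $3^{\mathrm{wt}(P)+1}$. By Hoeffding's inequality and a union bound, the stated number of queries estimates all coefficients in the sets $\mathcal P_i$ within $\eta e^{-a}/4$.

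Choose any $\hat U$ in the class that agrees with the estimates to this accuracy. Then $\|U^\dagger O_iU-\hat U^\dagger O_i\hat U\|\le\eta$. Conjugation by $\hat U$ gives the claim. $\square$

### 2. One decoupling round

Call two sites adjacent if their distance is at most $r$. Define the size $|P|_i$ as the minimum of $|\Omega|-1$ over connected sets $\Omega\supseteq\operatorname{supp}P\cup\{i\}$. At most $e^{C_0(s+1)}$ strings have $|P|_i\le s$, and each has weight at most $s+1$. For $\mu\ge0$, put

$$\|A\|_{\mu,i}=\sum_P|A_P|e^{\mu|P|_i},\qquad\operatorname{dev}_\mu(W)=\max_{i,O}\|W^\dagger O_iW-O_i\|_{\mu,i}.$$

**Lemma 8.** *There are constants $C_1,\sigma_*,\delta_*>0$ with the following property. Let $\sigma_*\le\sigma\le\mu$, $0<\delta\le\delta_*$ and $s=\log(1/\delta)/\sigma$. There are $q\le e^{C_1(s+1)}$ Pauli strings $R_u$, including the identity and depending only on $s$ and the lattice, such that*

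$$\operatorname{dev}_\mu(W)\le\delta\quad\Longrightarrow\quad\operatorname{dev}_{\mu-\sigma}\Big(\prod_uR_uWR_u\Big)\le\delta^{3/2}.$$

*Proof.* *The pulses.* Put $p=\lfloor rs\rfloor+1$. For each residue class of sites modulo $p$, assign independent uniform vectors in $\mathbb F_2^b$ to $X$ and $Z$. Extend this to a linear map $\phi$ on Pauli strings modulo phase.

A non-identity string of size at most $s$ occupies distinct residue classes, so its image is uniform. Up to periodic translations, there are at most $p^De^{C_0(s+1)}$ such strings. Thus, for some $b=O(s+1)$, there is a map $\phi$ that vanishes on none of them. For $u\in\mathbb F_2^b$, let $R_u$ be the Pauli string with $R_uPR_u=(-1)^{u\cdot\phi(P)}P$ for all $P$.

*Composition.* Let $\alpha(A)=W^\dagger AW$, and expand $\alpha(P)=\prod_j\alpha(P_j)$ over the sites of $P$. If $Q_j$ is a string occurring in $\alpha(P_j)$, then $|\prod_jQ_j|_i\le|P|_i+\sum_j|Q_j|_j$. For $0\le\nu\le\mu$, this gives

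$$\|\alpha(P)-P\|_{\nu,i}\le\big((1+\delta)^{|P|_i+1}-1\big)e^{\nu|P|_i}.$$

Consequently, for $\delta\le\nu\le\mu$,

$$\|\alpha(A)\|_{\nu-\delta,i}\le e^\delta\|A\|_{\nu,i},\qquad\|\alpha(A)-A\|_{\mu-2,i}\le\delta\|A\|_{\mu,i}. \tag{4}$$

These bounds also hold for the automorphisms $\alpha_1,\dots,\alpha_q$ of the factors $R_uWR_u$. Put $\Delta_k=\alpha_k(O_i)-O_i$. Then

$$\alpha_1\cdots\alpha_q(O_i)-O_i=\sum_k\Delta_k+\sum_{l<k}\alpha_1\cdots\alpha_{l-1}(\alpha_l-\mathrm{id})\Delta_k.$$

If $q\delta\le1$, Eq. (4) bounds the second sum by $eq^2\delta^2/2$ in the norm $\|\cdot\|_{\mu-3,i}$.

*Cancellation.* Put $\Delta=\alpha(O_i)-O_i$. The first sum is $q$ times the part of $\Delta$ on strings with $\phi(PO_i)=0$. Only $P=O_i$ and strings with $|P|_i>s$ can occur.

Taking the trace of $(O_i+\Delta)^2=I$ shows that $|\Delta_{O_i}|=\frac12\sum_P\Delta_P^2\le\delta^2/2$. The large strings contribute at most $e^{-\sigma s}\delta=\delta^2$ to $\|\Delta\|_{\mu-\sigma,i}$. So the new deviation is at most $3q^2\delta^2$, provided $\sigma\ge3$.

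For $\sigma\ge8C_1$ we have $q\le e^{C_1}\delta^{-1/8}$. Both $q\delta\le1$ and $3q^2\delta^2\le\delta^{3/2}$ then hold for small $\delta_*$. $\square$

### 3. Proof of the upper bound in Theorem 1

We may assume $M<n$. We first choose $\mu=\Theta(L/M)$ such that

$$\beta:=1+\sup_{W\in\mathcal C_{2K}(t)}\operatorname{dev}_{2\mu}(W)\le e^{O(M)}. \tag{5}$$

Let each Hamiltonian term have weight at most $w$, and let each site belong to at most $g$ terms. The order-$j$ Dyson term of $W^\dagger O_iW$ has at most $j!(gw)^j$ nonzero nested commutators. Its Pauli $\ell_1$ norm is therefore at most $(4Kgwt)^j$, and its strings have size at most $wj$. Hence

$$\operatorname{dev}_\nu(W)\le\sum_{j\ge1}\big(4Kgwt\,e^{w\nu}\big)^j. \tag{6}$$

For $D\ge2$, the choice $\mu=\log(1/t)/(4w)$ gives $\beta\le2$ when $t^*$ is small.

For $D=1$, use the Lieb–Robinson bound in its factorial form [23]. If $\operatorname{dist}(i,x)>r(j-1)$, it states that

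$$\|[W^\dagger O_iW,O'_x]\|\le2\sum_{l\ge j}(C_2t)^l/l!.$$

This also bounds the coefficient of any string whose support contains $x$. There are at most $4^{2rj+1}$ strings within distance $rj$ of $i$, each of size at most $2rj$. Summing over $j$ gives $\log\beta=O(1+te^{4r\mu})$. With $\mu=\log(L/t)/(8r)$, this is $O(1+\sqrt{Lt})=O(M)$. This proves Eq. (5). In both cases, a small $t^*$ makes $\mu$ larger than any required constant.

Now set

$$J=\lceil\log_{3/2}\mu\rceil,\qquad\delta_j=\Big(\frac{\epsilon}{6n}\Big)^{(2/3)^j},\qquad\sigma_j=\frac{\mu}{2j^2}.$$

Then $\log(1/\delta_J)=\Theta(M)$, so $\delta_J\le\delta_*$. Also $\sigma_J\ge\sigma_*$ and $\sum_{j\ge1}\sigma_j<\mu$.

*Step 1.* Put $s=\log(2\beta/\delta_J)/\mu$ and $\eta=\frac12\delta_Je^{-\mu s-C_0(s+1)}$. Then $\eta\ge e^{-O(M)}$. By Eq. (5), Lemma 7 applies with

$$\mathcal P_i=\{P:|P|_i\le\log(4\beta/\eta)/(2\mu)\}$$

and $a=O(M)$. It uses $e^{O(M)}L$ queries. If it succeeds, every coefficient of $W^\dagger O_iW-O_i$ has modulus at most $\eta$. Since $W\in\mathcal C_{2K}(t)$, splitting at size $s$ gives

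$$\operatorname{dev}_\mu(W)\le e^{\mu s+C_0(s+1)}\eta+e^{-\mu s}\beta\le\delta_J.$$

*Step 2.* In round $j$, apply Lemma 8 with $\delta_j$ and $\sigma_j$. This reduces the deviation to $\delta_{j-1}$. The logarithm of the number of queries in the final circuit is at most

$$C_1\sum_{j=1}^J\Big(1+\frac{2j^2(2/3)^j\log(6n/\epsilon)}{\mu}\Big)=O(\log L+M).$$

*Step 3.* The final circuit has $\operatorname{dev}_0(W)\le\epsilon/(6n)$. By Eq. (1), the output $\hat U^\dagger W''=(\hat U^\dagger W\hat U)U^\dagger$ has diamond error at most $\epsilon/2$. Failure of Step 1 adds at most $\epsilon/2$. $\square$

*Upper bound in Corollary 2.* Take $\hat U=I$ and $\mu=\log(1/t)/(4w)$. Equation (6) gives $\operatorname{dev}_\mu(U)\le t^{1/2}$ for small $t$. Use $J=\lceil\log_{3/2}2k\rceil$ rounds, with $\sigma_j$ as above. The size parameter in round $j$ is $4wj^2(3/2)^{J-j}$. These parameters are independent of $t$ and sum to $O(k)$. For small $t$, the final error is at most $3nt^k$. $\square$

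## Appendix E: Long-time Hamiltonian dynamics

### 1. Lower bound in Theorem 2

A block is now a cube of $m=2^{hD}$ cells, each containing $2^D$ qubits. In each cell, two qubits form a *register* with levels $0,1,2,3$. One further qubit is a *wall* qubit and one is a *secret* qubit. Any others are idle.

**Lemma 9.** *Let $\rho\le2^h$ be a power of two, and let $N\ge e^{C_3m/\rho^{D-1}}$ for a large constant $C_3$. There is a rank-two projector $E$ on the registers such that, for all $y,z\in\{0,1\}^m$ and $|\theta|\le12/N$,*

$$\exp\Big[i\theta\,E\otimes\big(|0^m,y\rangle\langle0^m,y|-|1^m,z\rangle\langle1^m,z|\big)\Big] \tag{7}$$

*is, up to phase, a product of $O(\rho)$ steps of bounded range and duration at most one. The two labels in each ket refer to walls and secrets.*

*Proof.* *(a) A rank-one transition.* Arrange the cells in the tree of Lemma 3. Allow the register at $v$ to move only while its parent is in level $1$, with no such condition at the root. The move $0\leftrightarrow1$ also requires all children to be in level $0$. The move $1\leftrightarrow2$ requires all children to be in level $2$. Each move is a local Hermitian operator. Multiply the moves at $v$ by a local diagonal projector $\Theta_v$ on walls and secrets, to be chosen in (d). Put $\Theta=\prod_v\Theta_v$.

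Suppose a sequence of moves takes $v$ from $0$ to $2$. Its children are frozen until its first move, which requires them to be in level $0$. They are also frozen after its last move, which requires level $2$. So the children go from $0$ to $2$ as well.

Let $\Pi_0$ and $\Pi_2$ project the root onto levels $0$ and $2$. By induction down the tree, every product $A$ of evolutions generated by moves satisfies

$$\Pi_2A\Pi_0=\alpha\,|2^m\rangle\langle0^m|\otimes\Theta \tag{8}$$

for some scalar $\alpha$.

*(b) Its amplitude.* Work in the subspace $\Theta=1$. Let $H_\downarrow$ and $H_\uparrow$ be the sums of the $0\leftrightarrow1$ and $1\leftrightarrow2$ moves on the trunk. Take

$$A=e^{-i\tau H_\uparrow}A_0e^{-i\tau H_\downarrow},\qquad0\le\tau\le\rho.$$

The circuit $A_0$ runs the $0\leftrightarrow1$ moves outside the trunk for time $\pi/2$, one layer at a time, in order of increasing tree distance from the trunk. It then runs the $1\leftrightarrow2$ moves in the opposite order. It has $O(\rho)$ layers. When the trunk is entirely in level $1$, it takes all the other registers from $0$ to $2$.

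Let $f(\tau)$ be the amplitude for $e^{-i\tau H_\downarrow}$ to take $|0^m\rangle$ to the configuration with the whole trunk in level $1$. Only that configuration contributes to Eq. (8). The symmetry between levels $0$ and $2$ gives $|\alpha|=|f(\tau)|^2$.

By Fact 1, the first nonzero Taylor coefficient of $f(\rho z)$ has modulus $\prod_{v\in\mathrm{trunk}}(\rho/n_v)$. In any configuration reachable under $H_\downarrow$, the occupied vertices form a rooted subtree or the empty set. The vertices that can be added form an antichain, as do those that can be removed. So the number of available moves is at most twice the number of trunk leaves, and $H_\downarrow$ has norm $O(m/\rho^D)$ on the reachable subspace. Lemmas 2 and 3 now give

$$\max_{0\le\tau\le\rho}|\alpha|\ge e^{-O(m/\rho^{D-1})}.$$

By continuity, every smaller value of $|\alpha|$ is attained.

*(c) A controlled rotation.* Put

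$$\Gamma=\big[(I-2A^\dagger\Pi_2A)(I-2\Pi_0)\big]^2.$$

By Eq. (8), the two projectors are orthogonal where $\Theta=0$. Where $\Theta=1$, both preserve the plane spanned by $|0^m\rangle$ and $A^\dagger|2^m\rangle$, and they are orthogonal on its complement. On that plane they have rank one, and their unit vectors have overlap of modulus $|\alpha|$. Therefore

$$\Gamma=e^{i\gamma B\otimes\Theta},\qquad\gamma=4\arcsin|\alpha|,$$

where $B$ is Hermitian and $E=B^2$ projects onto the plane. Neither $B$ nor $\gamma$ depends on the choice of the $\Theta_v$.

*(d) A moving domain wall.* Number the cells along a nearest-neighbour path through the whole block. Let $|\bar k\rangle$ have walls $1^k0^{m-k}$ and secrets $0^m$. Fix a parity, and let $\Theta$ project onto the states $|\bar k\rangle$ with $k<m$ of that parity. This is a product of local checks: they set the secrets to zero, forbid $01$, forbid $10$ at positions of the wrong parity, and constrain the endpoints.

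Regard each pair $|\bar k\rangle,|\overline{k+1}\rangle$ of the chosen parity as a qubit. Let $\vec\sigma$ act as the Pauli matrices on each pair and as zero elsewhere. Any $SU(2)$ rotation can be applied to all pairs by one layer of commuting gates. For each such $k$, apply it to wall $k+1$, conditioned on wall $k$ being $1$ and wall $k+2$ being $0$, ignoring missing neighbours.

Conjugating $\Gamma$ by these layers replaces $\Theta$ by the projector onto either eigenspace $\vec n\cdot\vec\sigma=\pm1$, for any unit vector $\vec n$. Multiplying one of the resulting unitaries by the inverse of the other gives $e^{i\gamma B\otimes\vec n\cdot\vec\sigma}$.

*(e) Removing the sign of $B$.* For small $\gamma$, choose $\varphi\in[0,\pi/3]$ with $2\cos\gamma\cos\varphi=1$. For either sign, $e^{\pm i\gamma\sigma_x}e^{i\varphi\sigma_z}$ has trace one on each pair, so its cube is $-I$. Hence

$$\prod_{j=0}^2e^{ij\varphi\sigma_z}e^{\pm i\gamma\sigma_x}e^{-ij\varphi\sigma_z}=e^{i\theta_0\sigma_z},\qquad\theta_0=\pi-3\varphi\ge\frac{3\gamma^2}4.$$

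Three unitaries from (d) therefore multiply to $e^{i\theta_0E\otimes\sigma_z}$. By (b), we can fix $\tau$ so that $\theta_0=6/N$. Products of two conjugates then give $e^{i\theta E\otimes\sigma_z}$ for every $|\theta|\le12/N$.

Multiply these unitaries for the two parities. Their generators commute and telescope to $\theta E\otimes(|\bar0\rangle\langle\bar0|-|\bar m\rangle\langle\bar m|)$. Finally, conjugate by the gate that applies $X^{y_v}$ or $X^{z_v}$ to secret $v$, according as wall $v$ is $0$ or $1$. This gives Eq. (7). We used $O(1)$ copies of $A^{\pm1}$ and $O(1)$ further local layers. $\square$

To finish, let $m$ be the largest power of $2^D$ not exceeding $c_1M$. Let $\rho$ be the largest power of two not exceeding $\min\{c_0K,2^h\}$. Choose $c_0$ so that Lemma 9 uses at most $K$ steps.

Since $K\le L$, a small $c_1$ ensures that a block fits and that $C_3m/\rho^{D-1}\le L/2$. Since $m\le L^D$, Eq. (3) gives $N\ge e^{L/2}$. So Lemma 9 applies.

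Use Eq. (7) with $\theta=s/N$ on every block. Let $F_y$ and $F'_z$ be the block averages of its two projectors, $E\otimes|0^m,y\rangle\langle0^m,y|$ and $E\otimes|1^m,z\rangle\langle1^m,z|$. Take $a$ in the kernel of $E$ on every block, and $b_y$ in the range of the first projector on every block. Lemma 4 gives $Q\ge2^{m/2}/144\ge e^{cM}$. $\square$

### 2. Upper bound in Theorem 2

Partition the lattice into boxes of side $rk$, where $k=\lceil C_4K\rceil$ and $C_4$ is large. Call boxes adjacent if they touch, including at corners. Expand $U^\dagger O_iU$ as a Dyson sum over words of Hamiltonian terms, read outward from $O_i$. A word vanishes unless each letter overlaps site $i$ or an earlier letter.

For a set $\mathcal X$ of boxes, let $A^{\mathcal X}$ collect the words that touch exactly $\mathcal X$, counting the box of $i$ as touched. Only connected sets contribute. Greedily choose $\mathcal X'\subseteq\mathcal X$ with $|\mathcal X'|\ge|\mathcal X|/5^D-1$, such that the $3^D$-box neighbourhoods of its members are disjoint and avoid $i$. By inclusion–exclusion, $A^{\mathcal X}$ is a signed sum of at most $2^{|\mathcal X|}$ expressions. Each sums, for a restricted Hamiltonian, all words that touch every box of $\mathcal X'$.

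For each box of $\mathcal X'$, mark the first letter touching it. Then mark the first letter overlapping that letter, and continue until there are $k$ marks. In a nonvanishing word, these marks occur successively earlier and stay in the neighbourhood of the box.

Fix the marked letters and their times. The only remaining constraints forbid certain letters before certain times. The unmarked letters therefore resum into unitary evolutions, which preserve norms. Summing over the marks and integrating their times gives

$$\|A^{\mathcal X}\|\le2^{|\mathcal X|}\Big[g(rk)^D\frac{(2gwK)^k}{k!}\Big]^{|\mathcal X'|}\le2^{|\mathcal X|}e^{-k|\mathcal X'|}.$$

Let $\mathcal P_i$ contain the strings supported within a connected set of at most $s$ boxes that includes the box of $i$. The projection onto strings acting nontrivially on exactly a set $\mathcal Y$ of boxes has norm at most $2^{|\mathcal Y|}$. So the part of $A^{\mathcal X}$ outside $\mathcal P_i$ has norm at most $3^{|\mathcal X|}\|A^{\mathcal X}\|$, and it vanishes if $|\mathcal X|\le s$.

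There are $e^{O(x)}$ connected sets of $x$ boxes containing a given box. The discarded part thus has norm at most

$$\sum_{x>s}e^{O(x)}e^{-k(x/5^D-1)}\le\frac{\epsilon}{24n}$$

for some $s=O(L/K)$.

Apply Lemma 7 with $\eta=\epsilon/(6n)$ and $a=O(sk^D)=O(K^{D-1}L)$, and output $\hat U^\dagger$. By Eq. (1), the error is at most $\epsilon$, including the failure probability. The number of queries is $e^{O(K^{D-1}L)}$. Together with the $O(4^n)$ protocol of Ref. [2], this proves Theorem 2. $\square$
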